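# Understanding the Cost of Certified Lipschitz-Continuity in Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Lipschitz GANs lets the discriminator range over all Lipschitz functions. In practice the constraint is often guaranteed by construction, for example by spectral normalization, and such networks were recently shown to be universal approximators. We prove that they are not efficient ones, and that the same holds for every architecture whose Lipschitz bound has a small semidefinite certificate. We construct two distributions in $\mathbb R^n$ with an optimal discriminator that is an exactly 1-Lipschitz ReLU network of polynomial size. Yet every discriminator with a certificate of size $m$ recovers at most a fraction $O(n^{-1/3}\log^{5/6}(nm))$ of their Wasserstein distance. Any fixed fraction therefore needs size $\exp(\Omega(n^{2/5}))$. The bound is unconditional, and it covers spectral normalization, orthogonal layers, LipSDP and sum-of-squares proofs. The cause is that certified discriminators are fooled by matching low-order moments. It follows that their gradients can be almost orthogonal to the direction of every real sample, and that they can miss severe mode collapse. Our main tool shows that a little noise makes every positive semidefinite matrix function on the cube close to a low-degree sum of squares.

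## 1 Introduction

Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) move generated samples along the gradient of a discriminative function $f$. Wasserstein GAN (Arjovsky et al., 2017) requires $f$ to be 1-Lipschitz. Extending an observation of Gulrajani et al. (2017), Zhou et al. (2018; 2019) identified this requirement, in the Euclidean norm, as the source of a reliable gradient. For a broad family of objectives and disjoint supports, the gradient of a differentiable optimal discriminator $f^*$ at a generated sample points to a real sample.

That analysis optimizes over all Lipschitz functions. An implementation has to choose between penalizing sampled gradients, which guarantees nothing, and using an architecture with a provable bound, such as spectral normalization (Miyato et al., 2018). Anil et al. (2019) asked whether the second choice loses expressive power. Goujon (2026) and Murari et al. (2026) showed that it loses none when the size is unlimited. But general Lipschitz functions need exponentially large networks with or without a constraint. What matters in practice is a different question: **if a small network is a good Lipschitz discriminator, is there a small network that is nearly as good and provably Lipschitz?**

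In this paper, we answer this question negatively for a wide class of proofs. In Section 2, we show that the usual ways of bounding the Euclidean Lipschitz constant produce the same kind of object, a semidefinite certificate. In Section 3, we prove that certificates of polynomial size lose a factor $n^{1/3}$, up to logarithms, on a problem that a polynomial-size network solves exactly. Table 1 summarizes the result.

In Section 4, we derive consequences for the gradient direction and for mode collapse. In Section 5, we discuss sharpness and apply our main tool to semidefinite relaxations of constraint satisfaction problems. The proofs are in the appendices.

**Table 1:** What is needed to recover a fixed fraction of the Wasserstein distance in Theorem 1. Here $N$ counts neurons or features.

| Source of the Lipschitz bound | Certificate size | Requirement |
|---|---|---|
| Spectral normalization, orthogonal layers (ReLU, MaxMin) | $O(n+N)$ | $N\ge\exp(\Omega(n^{2/5}))$ |
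| LipSDP and layers derived from it | $O(n+N)$ | $N\ge\exp(\Omega(n^{2/5}))$ |
| Sum-of-squares proof of order $D$ | $(N+1)^{3D}$ | $D\log(N+1)=\Omega(n^{2/5})$ |
| True Lipschitz constant, no certificate | N/A | $N=\mathrm{poly}(n)$ suffices |

## 2 The Common Form of Lipschitz Certificates

Let $P_g$ and $P_r$ be the generated and real distributions in $\mathbb R^n$, with supports $\bar P_g$ and $\bar P_r$. We write $\|\cdot\|$ for the Euclidean norm, $k(f)$ for the Lipschitz constant of $f$, and

$$\mathrm{gap}(f)=\mathbb E_{P_r}[f]-\mathbb E_{P_g}[f],\qquad W_1(P_r,P_g)=\sup_{k(f)\le1}\mathrm{gap}(f).$$

We denote by $\mathbb S^m_+$ the real positive semidefinite $m\times m$ matrices. The letters $C,C_0,C_1$ denote absolute constants.

**Definition 1.** A function $f$ is *$(k,m)$-certified* on $X\times Y$ if there are maps $A:X\to\mathbb S^m_+$ and $B:Y\to\mathbb S^m_+$ such that

$$k^2\|x-y\|^2-(f(x)-f(y))^2=\mathrm{Tr}\,[A(x)B(y)]\qquad\forall x\in X,\ y\in Y.\tag{1}$$

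We call $m$ the size of the certificate.

The right side of Eq. (1) is nonnegative, so it proves the Lipschitz inequality. The smallest $m$ is the positive semidefinite rank of the left side (Gouveia et al., 2013; Fiorini et al., 2015). The definition is generous. The maps $f$, $A$ and $B$ need not be efficiently computable, and their entries may be arbitrarily large. Our main lower bounds use Eq. (1) only on $\bar P_g\times\bar P_r$, the pairs that appear in the compact dual form of Zhou et al. (2018).

**Proposition 1.** *In each case below, $f$ is $(k,m)$-certified on $\mathbb R^n\times\mathbb R^n$.*

*(a) $f$ is a feedforward network with $N$ hidden neurons, each activation is 1-Lipschitz and piecewise linear with at most $p$ pieces, and $k$ is at least the product of the spectral norms of the weights. Then $m\le n+1+(4p^2+1)N$.*

*(b) $f$ is a ReLU network with $N$ hidden neurons, possibly with skip connections, and $k$ is a bound given by LipSDP with diagonal multipliers (Fazlyab et al., 2019). Then $m\le n+1+3N$.*

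*(c) For some $h:\mathbb R^n\to\mathbb R^N$ and some nonnegative functions $g_1,\dots,g_N$, the left side of Eq. (1) equals*

$$\sum_{|J|,|J'|\le D}\ \prod_{j\in J}g_j(x)\prod_{j\in J'}g_j(y)\ s_{J,J'}(h(x),h(y)),$$

*where each $s_{J,J'}$ is a sum of squares of polynomials of degree at most $D$. Then $m\le(N+1)^{3D}$.*

Case (a) includes MaxMin, which is $(u,v)\mapsto(u,|v|)$ in rotated coordinates. Case (b) includes the ReLU layers of Araujo et al. (2023) and Wang & Manchester (2023), which are built to satisfy the LipSDP condition. Case (c) is a sum-of-squares proof of order $D$ about two copies of an arbitrary model, with arbitrary auxiliary variables. Appendix D also extends our gap bounds to spectrally normalized networks with any 1-Lipschitz coordinatewise activations.

## 3 A General Obstruction: Low-Order Moments

### 3.1 The main result

**Theorem 1.** *For infinitely many $n$ there are distributions $P_g,P_r$ on $\{-1,1\}^n$, sampled by circuits of size $\mathrm{poly}(n)$ and satisfying $W_1(P_r,P_g)\ge\sqrt n/100$, such that:*

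*(a) there is a ReLU network $f^*$ of size $\mathrm{poly}(n)$ with $k(f^*)=1$ on $\mathbb R^n$ and $\mathrm{gap}(f^*)=W_1(P_r,P_g)$;*

*(b) for all $k$ and $m$, every $f$ that is $(k,m)$-certified on $\bar P_g\times\bar P_r$ satisfies*

$$\mathrm{gap}(f)\le C\,k\,\frac{\log^{5/6}(2nm)}{n^{1/3}}\,W_1(P_r,P_g).\tag{2}$$

Property (b) concerns every function, so changing the architecture or retraining does not help. Suppose that $f$ approximates $f^*$ on the supports only to within $W_1/4$. Then $\mathrm{gap}(f)\ge W_1/2$. A certificate of polynomial size can therefore prove no Lipschitz bound for $f$ below order $n^{1/3}/\log^{5/6}n$, and proving any constant bound needs size $\exp(\Omega(n^{2/5}))$.

The theorem also applies to robust classification. The small network $f^*-W_1/2$ separates the two supports with robust radius $W_1/2$. Any classifier that is correct on both supports and has a certificate of polynomial size gets only a vanishing fraction of this radius from its average margin.

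### 3.2 Matching moments fools every certified discriminator

A distribution on $\{-1,1\}^n$ is *$Q$-wise uniform* if every $Q$ coordinates are independent and unbiased. Equivalently, it has the same moments as the uniform distribution up to order $Q$. Property (b) is an instance of the following general statement.

**Theorem 2.** *Let $1\le Q\le n$, and let $P_g$ and $P_r$ be any two $Q$-wise uniform distributions. If $f$ is $(k,m)$-certified on $\bar P_g\times\bar P_r$, then*

$$|\mathrm{gap}(f)|\le C\,k\sqrt n\ \frac{\log^{5/6}(2nm)}{Q^{1/3}}.\tag{3}$$

The cube has diameter $2\sqrt n$, so the bound is informative once $Q$ exceeds a constant multiple of $\log^{5/2}(2nm)$. A general Lipschitz function can do much better. There are error-correcting codes that are $\Omega(n)$-wise uniform and efficiently decodable, and a network can run the decoder and measure the distance to the decoded word. This gives Theorem 1.

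### 3.3 Noise turns positive matrix functions into sums of squares

Let $\chi_S(x)=\prod_{i\in S}x_i$. The noise operator is defined by $T_\rho\chi_S=\rho^{|S|}\chi_S$, and it acts entrywise on matrix functions. For $\rho\in[0,1]$ we have $T_\rho F(x)=\mathbb E_e F(x\odot e)$, where $\odot$ is the coordinatewise product and the signs $e_i$ are independent with mean $\rho$.

For functions on the cube with symmetric matrix values, put

$$\langle F,G\rangle=\mathbb E\,\mathrm{Tr}[F(x)G(x)],\qquad\|F\|_p=\big(\mathbb E\,\|F(x)\|_{\rm Frob}^p\big)^{1/p},$$

with $x$ uniform. Let $\mathrm{SOS}_q$ be the cone of finite sums $\sum_j\Phi_j^2$, where each $\Phi_j$ is a symmetric matrix of polynomials of degree at most $q$.

**Theorem 3.** *Let $0<\tau\le1$ and $0<\eta\le1/2$, and let $q$ be an integer with*

$$q\ge C_0\,\tau^{-3/2}\log^{5/2}\frac{nm}{\eta\tau}.\tag{4}$$

*For every $B:\{-1,1\}^n\to\mathbb S^m_+$ there is $\Sigma\in\mathrm{SOS}_q$ with $\|T_{1-\tau}B-\Sigma\|_2\le\eta\|B\|_2$.*

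The degree is polylogarithmic in both the matrix size and the inverse error, and the noise may be small. The proof rests on one observation. If $0\preceq V\preceq I$, then $V=V^2+(V-V^2)$, and the remainder lies between $0$ and $I/4$. We add a little noise, remove a square, and repeat on the remainder.

To deduce Theorem 2, we build a signed coupling of $P_g$ and $P_r$ under which $x$ and $y$ appear to differ in only a fraction $\tau$ of their coordinates. No true coupling with this property need exist. Theorem 3 shows that a small certificate cannot detect the negative weights.

## 4 Consequences for the Training of GANs

### 4.1 The gradient need not point towards any real sample

Linear discriminators measure translations exactly, so the loss in Eq. (2) is not a uniform change of scale. A certified discriminator can prefer a negligible translation to a large structural error.

Take $P_g,P_r$ from Theorem 1 and put $R=W_1(P_r,P_g)$. Assume $\log m=o(n^{2/5})$, so that the factor $\gamma=Cn^{-1/3}\log^{5/6}(2nm)$ in Eq. (2) tends to zero. With $s=\sqrt\gamma\,R$, define on $\mathbb R^{n+1}$

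$$P_g'=P_g\times U[0,s],\qquad P_r'=P_r\times\delta_s.$$

The network $f^*$, ignoring the last coordinate, still attains a fraction $1-o(1)$ of $W_1(P_r',P_g')$.

**Corollary 1.** *Let $f$ be $(1,m)$-certified on $\mathbb R^{n+1}\times\mathbb R^{n+1}$ and differentiable $P_g'$-almost everywhere. Suppose that its gap on $(P_g',P_r')$ is at least that of the linear discriminator $x_{n+1}$. Then, for $x\sim P_g'$,*

$$\max_{y\in\bar P_r'}\big|\cos\angle(\nabla f(x),\,y-x)\big|\to0\quad\text{in probability as }n\to\infty.$$

The gap condition holds for an optimal discriminator of any certified class that contains the unit linear functions. **The reliable gradient of the ideal Lipschitz discriminator can therefore be lost even when the certified discriminator is trained to optimality.**

### 4.2 Mode collapse can go undetected

**Corollary 2.** *Let $P_r$ be uniform on $\{-1,1\}^n$, let $\epsilon>0$, and suppose that $Q=\lceil(C/\epsilon)^3\log^{5/2}(2nm)\rceil\le n$. There is an explicit generator of size $\mathrm{poly}(n)$, using at most $Q\log_2(2n)$ random bits, such that every $(1,m)$-certified $f$ has $|\mathrm{gap}(f)|\le\epsilon\sqrt n$, while*

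$$W_1(P_r,P_g)\ge\sqrt{2n}-2\sqrt{(Q+1)\log(2n)}.$$

For fixed $\epsilon$ and polynomial $m$, the generator has polylogarithmic entropy. It is asymptotically as far from $P_r$ as a generator that outputs a single vertex. The generator also remains of polynomial size when the discriminator is far larger.

## 5 Extended Discussions

### 5.1 The exponent lies between 1/3 and 1/2

The exponent of $Q$ in Eq. (3) cannot exceed $1/2$. Let $f=\chi_{[n]}$, and let $P_g,P_r$ be uniform on its two level sets. Then $Q=n-1$ and $|\mathrm{gap}(f)|=2$. With $z_i=x_iy_i$, we have on the cube

$$\|x-y\|^2-(f(x)-f(y))^2=\tfrac12\sum_{i=2}^n\big[(1-z_1\cdots z_{i-1})(1-z_i)\big]^2.$$

Each bracket is an inner product $\langle u(x),v(y)\rangle$ in $\mathbb R^4$, so $f$ is $(1,4n)$-certified. We do not determine the best exponent, nor the best power of the logarithm.

### 5.2 Semidefinite relaxations of constraint satisfaction

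Theorem 3 has uses outside GANs. For a Max-3XOR instance $\mathcal I$ on $n$ variables, let $\mathcal I(y)$ be the fraction of constraints satisfied by $y$. Consider the matrix

$$M_\epsilon(\mathcal I,y)=1-\epsilon-\mathcal I(y),$$

whose rows are the instances of optimum at most $1/2+\epsilon$. Its positive semidefinite rank governs the size of semidefinite relaxations that distinguish optimum $1/2+\epsilon$ from optimum $1-\epsilon$ (Lee et al., 2015).

**Corollary 3.** *For fixed $0<\epsilon<1/4$, the positive semidefinite rank of $M_\epsilon$ is $\exp(\Omega_\epsilon(n^{2/5}))$.*

For constant-factor gaps of this kind, Lee et al. (2015) obtained quasi-polynomial bounds. Kothari et al. (2017) obtained $\exp(n^{\Omega(1)})$ for linear programs. We make no claim that our exponent is best possible.

## 6 Conclusion

We have shown that a small Lipschitz network can be out of reach of every model with a small semidefinite Lipschitz certificate, even if a polynomial loss in the constant is allowed. Universal approximation therefore does not suffice to transfer the theory of Lipschitz GANs to certified discriminators of realistic size.

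**Remark 1:** Gradient penalties, including the maximum gradient penalty of Zhou et al. (2018), produce no certificate and are not subject to our bounds. We do not claim that training with them finds $f^*$. Bounds obtained from pointwise gradients, branch-and-bound or randomized smoothing are covered only when they can be put in the form of Eq. (1).

**Remark 2:** The results are asymptotic and concern constructed distributions. They do not measure the loss on natural images.

## 7 Related Work

Huster et al. (2018), Anil et al. (2019) and Neumayer et al. (2023) proved limitations of norm-constrained networks for particular norms and activations. The closest positive results are the Euclidean universality theorems of Goujon (2026) and Murari et al. (2026). Theorem 1 shows that these theorems have no polynomial-size counterpart, even for scalar targets computed by small networks. Salman et al. (2019) studied a barrier for layerwise convex relaxations of a given network. Our bound allows both the network and the semidefinite certificate to be chosen freely.

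Arora et al. (2017) fooled bounded discriminators with a sample whose size exceeds their parameter count. Chen et al. (2022) fooled them with small generators under a cryptographic assumption. Corollary 2 needs neither a large generator nor an assumption, but it concerns certified discriminators only.

Codes were used to build robust classifiers by Degwekar et al. (2019), and codes of large dual distance were used against metric embeddings by Khot & Naor (2006). Hrubeš (2020) related circuit size to the nonnegative rank of shifted distance matrices. Hertrich & Loho (2024) related network size to extension complexity.

The plan of approximating a semidefinite factorization by low-degree squares is due to Lee et al. (2015), who use entropy maximization and random restrictions. We replace those steps by repeated smoothing and removal of squares, which works with the small noise that a large Lipschitz ratio requires. Our two lemmas are known tools, reproved for completeness. Lemma 1 combines the complex contraction inequality of Weissler (1979) with the analytic continuation method of Mendel & Naor (2014) and Eskenazis & Ivanisvili (2020). Lemma 2 is a rescaling in the style of Briët et al. (2015).

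## A Proof of Theorem 3

We need to approximate squares in $L^2$, so we first approximate smoothed functions in $L^4$.

**Lemma 1.** *Let $0<t<1$ and $\rho=(1-t)/(1+t)$. For every real function $b$ on the cube there is a real polynomial $p$ of degree at most $q$ with*

$$\|T_\rho b-p\|_4\le\kappa\|b\|_4,\qquad\kappa=t^{-3/2}\exp(-2qt^{3/2}).$$

*Proof.* For $u,v\in\mathbb C$ and a uniform sign $x$,

$$\mathbb E|u+vx|^4=|u|^4+|v|^4+4|uv|^2+2\,\mathrm{Re}[(\bar uv)^2].$$

Replacing $v$ by $zv$ does not increase this quantity if

$$|1-z^2|\le2(1-|z|^2).\tag{5}$$

Applying this one coordinate at a time gives $\|T_zb\|_4\le\|b\|_4$ for all complex $z$ satisfying Eq. (5).

For $z=\tanh\zeta$ we have $|1-z^2|=|\cosh\zeta|^{-2}$ and $1-|z|^2=\cos(2\,\mathrm{Im}\,\zeta)\,|\cosh\zeta|^{-2}$. Thus Eq. (5) holds when $|\mathrm{Im}\,\zeta|\le\pi/6$. In particular it holds for

$$z(w)=\tanh\big(\tfrac23\operatorname{artanh}w\big),\qquad|w|<1.$$

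Expand $T_{z(w)}b=\sum_{j\ge0}c_jw^j$. The function $z(w)$ has real Taylor coefficients and vanishes at $0$. Hence $c_j$ is a real polynomial on the cube of degree at most $j$. Cauchy's formula gives $\|c_j\|_4\le\|b\|_4$.

Take $w=(1-t^{3/2})/(1+t^{3/2})$, so that $z(w)=\rho$, and put $p=\sum_{j\le q}c_jw^j$. The error is at most $w^q\|b\|_4/(1-w)$. We conclude from $w\le\exp(-2t^{3/2})$ and $1-w\ge t^{3/2}$. ∎

**Proof of Theorem 3.** For $\rho\in[0,1]$, the operator $T_\rho$ is an average of shifts. It therefore preserves $\mathrm{SOS}_q$, the semidefinite order and the mean, and it contracts $\|\cdot\|_2$ and $\|\cdot\|_4$. Set

$$\ell=\Big\lceil\log_2\frac{2(\sqrt m+n)}{\eta}\Big\rceil,\qquad t=\frac{\tau}{2\ell},\qquad\rho=\frac{1-t}{1+t},\qquad T=T_\rho.$$

Both $\ell$ and $\log(6m^{3/2}2^\ell t^{-3/2})$ are $O(\log(nm/(\eta\tau)))$. For $C_0$ large enough, Eq. (4) therefore implies

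$$6m^{3/2}\kappa\le2^{-\ell}.\tag{6}$$

(i) We first treat a function $E$ with $0\preceq E\preceq I$. Let $\mu=\mathbb E\,\mathrm{Tr}\,E$, and define

$$E_0=E,\qquad V_j=TE_j,\qquad E_{j+1}=V_j-4^jV_j^2.$$

The map $v\mapsto v-4^jv^2$ sends $[0,4^{-j}]$ into $[0,4^{-j-1}]$. By induction, $0\preceq E_j\preceq4^{-j}I$ and $\mathbb E\,\mathrm{Tr}\,E_j\le\mu$. Unrolling the recursion gives

$$T^\ell E=E_\ell+\sum_{j=0}^{\ell-1}4^j\,T^{\ell-1-j}(V_j^2).\tag{7}$$

Pointwise, $\mathrm{Tr}\,E_j^2$ is at most $4^{-j}\mathrm{Tr}\,E_j$ and also at most $m4^{-2j}$. Consequently,

$$\|E_\ell\|_2\le2^{-\ell}\sqrt\mu,\qquad4^j\|E_j\|_4^2\le2^{-j}\sqrt{m\mu}.\tag{8}$$

(ii) Apply Lemma 1 to each entry of $E_j$, using the same polynomial for symmetric entries. Since $\|F\|_4^2\le\sum_{a,b}\|F_{ab}\|_4^2$, we obtain a symmetric $\Phi_j$ of degree at most $q$ with

$$\|V_j-\Phi_j\|_4\le m\kappa\|E_j\|_4.$$

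We have $V_j^2-\Phi_j^2=V_j(V_j-\Phi_j)+(V_j-\Phi_j)\Phi_j$ and $m\kappa\le1$. Hölder's inequality then gives

$$\|V_j^2-\Phi_j^2\|_2\le3m\kappa\|E_j\|_4^2.$$

Put $\Sigma_E=\sum_{j<\ell}4^jT^{\ell-1-j}(\Phi_j^2)\in\mathrm{SOS}_q$. By Eqs. (6)–(8),

$$\|T^\ell E-\Sigma_E\|_2\le(2^{-\ell}+6m^{3/2}\kappa)\sqrt\mu\le2^{1-\ell}\sqrt\mu.\tag{9}$$

(iii) Now take a nonzero $B$, scaled so that $\|B\|_2=1$. Let $E^{(s)}(x)$ be the spectral projection of $B(x)$ onto eigenvalues larger than $s$. All eigenvalues are at most $2^{n/2}$, so

$$B=\int_0^{2^{n/2}}E^{(s)}\,ds,\qquad\mathbb E\,\mathrm{Tr}\,E^{(s)}\le\min(m,s^{-2}).$$

Only finitely many different functions $E^{(s)}$ occur. Hence $\Sigma'=\int_0^{2^{n/2}}\Sigma_{E^{(s)}}\,ds$ lies in $\mathrm{SOS}_q$, and Eq. (9) gives

$$\|T^\ell B-\Sigma'\|_2\le2^{1-\ell}\Big(\sqrt m+\int_1^{2^{n/2}}\frac{ds}s\Big)\le2^{1-\ell}(\sqrt m+n)\le\eta.$$

Finally, $\rho^\ell\ge1-2t\ell=1-\tau$. Applying $T_{(1-\tau)/\rho^\ell}$ to both functions completes the proof. ∎

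## B Proof of Theorem 2

**Lemma 2.** *Suppose that $M(x,y)=\mathrm{Tr}[A(x)B(y)]$ on a product of finite sets, with $A(x),B(y)\in\mathbb S^m_+$. Then the factors can be chosen so that $\mathrm{Tr}\,B(y)\le1$ and $\mathrm{Tr}\,A(x)\le m\max M$.*

*Proof.* If $M=0$, take both factors to be zero. Otherwise compress all matrices to the span of the ranges of the $B(y)$. Let $\bar B$ maximize the determinant over the convex hull of the $B(y)$. It is invertible on that span, and first-order optimality gives $\mathrm{Tr}[\bar B^{-1}B(y)]\le m$. Also $\mathrm{Tr}[A(x)\bar B]\le\max M$. Replace $A$ by $m\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}/m$, and pad with zeros. ∎

**Proof of Theorem 2.** The case $k=0$ is trivial, so we scale to $k=1$. Put

$$L=\log(2nm),\qquad\tau=C_1L^{5/3}Q^{-2/3},\qquad\eta=\frac1{8nm},\qquad q=\lfloor Q/4\rfloor.$$

If $\tau>1$, the claim follows from $|\mathrm{gap}(f)|\le2\sqrt n$. Assume $\tau\le1$. For $C_1$ large enough we have $Q\ge4$, $q\ge Q/8$ and $\tau\ge1/n$. Then $\log(nm/(\eta\tau))\le3L$, so Eq. (4) holds as soon as $C_1^{3/2}\ge8\cdot3^{5/2}C_0$.

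Write $T=T_{1-\tau}$, and let $M(x,y)\le4n$ be the left side of Eq. (1). By Lemma 2 we may assume $\mathrm{Tr}\,A\le4nm$ and $\mathrm{Tr}\,B\le1$. Since $4q\le Q$, the characters $\chi_S$ with $|S|\le2q$ are orthonormal under both $P_g$ and $P_r$. All sums over $S$ below have this range.

(i) We transfer the certificate to the whole cube by setting

$$A^\sharp=\sum_S\mathbb E_{P_g}[A\chi_S]\,\chi_S,\qquad B^\sharp=\sum_S\mathbb E_{P_r}[B\chi_S]\,\chi_S.$$

Bessel's inequality gives $\|A^\sharp\|_2\le4nm$ and $\|B^\sharp\|_2\le1$. Every $\Sigma\in\mathrm{SOS}_q$ has degree at most $2q$, and therefore

$$\langle A^\sharp,\Sigma\rangle=\mathbb E_{P_g}\mathrm{Tr}[A\Sigma]\ge0.\tag{10}$$

The same holds for $B^\sharp$, with $P_r$ in place of $P_g$.

(ii) Split $F=TA^\sharp$ and $G=TB^\sharp$ pointwise into positive and negative spectral parts, $F=F_+-F_-$ and $G=G_+-G_-$. Apply Theorem 3 to $F_-$. As $T$ is self-adjoint, Eq. (10) gives

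$$\|F_-\|_2^2=-\langle F,F_-\rangle=-\langle A^\sharp,TF_-\rangle\le\eta\|A^\sharp\|_2\|F_-\|_2.$$

Thus $\|F_-\|_2\le\eta\|A^\sharp\|_2$, and likewise $\|G_-\|_2\le\eta\|B^\sharp\|_2$. It follows that

$$\langle F,G\rangle\ge-\langle F_+,G_-\rangle-\langle F_-,G_+\rangle\ge-2\eta\|A^\sharp\|_2\|B^\sharp\|_2\ge-1.\tag{11}$$

(iii) Let $\lambda=(1-\tau)^2$ and $K(x,y)=\sum_S\lambda^{|S|}\chi_S(x)\chi_S(y)$. For independent $x\sim P_g$ and $y\sim P_r$, Parseval's identity gives

$$\langle F,G\rangle=\mathbb E[K(x,y)M(x,y)].$$

By orthonormality, $K$ averages to $1$ in either variable, and $\mathbb E[Kx_iy_i]=\lambda$. Hence

$$\mathbb E\big[K\|x-y\|^2\big]=2n(1-\lambda)\le4n\tau.$$

Put $a_S=\mathbb E_{P_g}[f\chi_S]$ and $b_S=\mathbb E_{P_r}[f\chi_S]$. Using Bessel's inequality again,

$$\begin{aligned}\mathbb E\big[K\,(f(x)-f(y))^2\big]&=\mathbb E_{P_g}f^2+\mathbb E_{P_r}f^2-2\sum_S\lambda^{|S|}a_Sb_S\\&\ge\sum_S\big(a_S^2+b_S^2-2\lambda^{|S|}a_Sb_S\big)\ \ge\ (a_\emptyset-b_\emptyset)^2.\end{aligned}$$

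Together with Eq. (11), this yields $\mathrm{gap}(f)^2\le4n\tau+1\le5n\tau$, which is Eq. (3). ∎

## C Proof of Theorem 1

(i) *The code.* Let $\delta=1/40$. We need a binary linear code $\mathcal C\subset\{-1,1\}^n$ whose uniform distribution is $\lceil\delta n\rceil$-wise uniform, and for which a Boolean circuit of polynomial size corrects $\delta n$ errors. We use two published results.

- Over $\mathbb F_{64}$ there are curves of genus $g\to\infty$ with $(7-o(1))g$ rational points (Garcia & Stichtenoth, 1995).
- An algebraic-geometric code of designed distance $d^*$ can be decoded from $\lfloor(d^*-g-1)/2\rfloor$ errors in polynomial time, given polynomially much precomputed data (Skorobogatov & Vlăduţ, 1990).

Choose $\nu+1$ rational points, where $\nu=6g$. Evaluate at the first $\nu$ points the functions whose only pole, of order at most $3g$, is at the last point. The designed distance is $3g$, so $g-1$ errors can be corrected. By Riemann–Roch, any $g$ symbols of a uniform codeword are independent and uniform. Expanding each symbol into six bits gives a code of length $n=36g$ with the required properties for large $g$. We may assume that the decoder always outputs a codeword, by returning a fixed one when the parity checks fail.

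(ii) *The distributions.* Fix $I\subset[n]$ of size $w=\lfloor\delta^2n/16\rfloor$, and let $R=2\sqrt w$. For large $n$, $R\ge\sqrt n/100$. Let $c^I$ denote $c$ with the coordinates in $I$ flipped. Let $P_g$ and $P_r$ be the laws of $c$ and $c^I$ for uniform $c\in\mathcal C$. Both are sampled by an affine map over $\mathbb F_2$, and both are $\lceil\delta n\rceil$-wise uniform. The coupling $(c,c^I)$ shows that $W_1\le R$. Define

$$\psi(x,c)=\max\Big\{\frac1{\sqrt w}\sum_{i\in I}|x_i-c_i|,\ \frac1{\sqrt n}\sum_{i=1}^n|x_i-c_i|\Big\},\qquad f^*(x)=\min\Big\{R,\ \min_{c\in\mathcal C}\psi(x,c)\Big\}.$$

Then $k(f^*)\le1$, and $f^*=0$ on $\mathcal C$. Moreover,

$$\psi(x,c)<R\quad\Longrightarrow\quad\sum_i|x_i-c_i|<\delta n/2.\tag{12}$$

We have $\psi(c^I,c)=R$. If $\psi(c^I,c')<R$ for another codeword $c'$, then $c^I$ would be within $\delta n$ bit flips of two codewords, which contradicts decodability. So $f^*=R$ on $\bar P_r$. Hence $\mathrm{gap}(f^*)=W_1=R$, $k(f^*)=1$, and the supports are at distance $R$. Property (b) now follows from Theorem 2.

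(iii) *The network.* Replace the AND, OR and NOT gates of the decoder by $\min$, $\max$ and negation. This gives a ReLU network $\mathrm{Dec}$ that agrees with the decoder on the cube and is 1-Lipschitz in the maximum norm.

Choose disjoint closed intervals $J_0,\dots,J_n\subset[-1/2,1/2]$ of length $1/(2n+2)$. Let $\sigma_j$ be the continuous ramp that equals $-1$ to the left of $J_j$, equals $1$ to its right, and is affine on $J_j$. Applying $\sigma_j$ coordinatewise, set

$$H_j(x)=\psi\big(x,\mathrm{Dec}(\sigma_j(x))\big)+\sqrt n\,\max_i\big(1-|\sigma_j(x_i)|\big).$$

We claim that $f^*=\min\{R,H_0,\dots,H_n\}$ on all of $\mathbb R^n$.

The function $\psi(x,\cdot)$ is $\sqrt n$-Lipschitz in the maximum norm. Rounding $\sigma_j(x)$ to a nearest vertex $v$ therefore gives

$$H_j(x)\ge\psi(x,\mathrm{Dec}(v))\ge f^*(x).$$

Conversely, suppose that $f^*(x)=\psi(x,c)<R$. Some $J_j$ contains none of the $n$ coordinates of $x$, so $\sigma_j(x)$ is a vertex. Each coordinate where it differs from $c$ has $|x_i-c_i|\ge1/2$. By Eq. (12) there are fewer than $\delta n$ such coordinates. Hence $\mathrm{Dec}(\sigma_j(x))=c$ and $H_j(x)=f^*(x)$.

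This expresses $f^*$ exactly through polynomially many affine maps, minima, maxima and absolute values, which proves Property (a). ∎

## D Proof of Proposition 1

Sizes add under sums, by taking block-diagonal matrices. Also, for $a,b\ge0$ and $u_j(x),v(y)\in\mathbb R^m$, the function

$$a(x)b(y)\sum_j\langle u_j(x),v(y)\rangle^2\tag{13}$$

has size at most $m$: take $A=a\sum_ju_ju_j^\top$ and $B=b\,vv^\top$. In particular, a nonnegative product $a(x)b(y)$ has size $1$. If $h(x)\in\mathbb R^N$ collects the neuron outputs, a positive semidefinite quadratic form in $(x-y,\,h(x)-h(y))$ has size at most $n+N+1$.

(a) Telescope the left side of Eq. (1) over the layers. The linear layers together contribute such a quadratic form. Each neuron contributes a nonnegative multiple of

$$(u-v)^2-(\sigma(u)-\sigma(v))^2,$$

where $u$ and $v$ are its pre-activations at $x$ and $y$. Split this term according to the pieces that contain $u$ and $v$.

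On a common piece, it is a nonnegative multiple of $(u-v)^2$, which has size $2$. On different pieces, say with $u\le\beta\le v$ for a fixed breakpoint $\beta$, it equals

$$\prod_{\pm}\big[(g_\pm(v)-g_\pm(\beta))+(g_\pm(\beta)-g_\pm(u))\big],\qquad g_\pm(t)=t\pm\sigma(t).$$

The functions $g_\pm$ are nondecreasing, so this is a sum of four nonnegative products. Each neuron therefore costs at most $4p^2$.

(b) LipSDP provides multipliers $\lambda_i\ge0$ such that the left side of Eq. (1) is a positive semidefinite quadratic form in $(x-y,\,h(x)-h(y))$ plus

$$\sum_i\lambda_i\,(u_i^+-v_i^+)\big[(u_i-v_i)-(u_i^+-v_i^+)\big]=\sum_i\lambda_i\,(u_i^+v_i^-+u_i^-v_i^+).$$

Here $u^\pm=\max(\pm u,0)$. The sum has size at most $2N$.

(c) There are at most $(N+1)^{2D}$ terms. Each has the form (13), with $v(y)$ listing the at most $(N+1)^D$ monomials in $h(y)$ of degree at most $D$. ∎

**Remark.** Consider a network with spectral norms at most $1$ and arbitrary 1-Lipschitz coordinatewise activations. On the cube, each pre-activation lies in an interval of length $2\sqrt n$. Interpolate its activation there with $nN$ equal pieces, and extend by constants. The interpolants are 1-Lipschitz, so the errors add and the output changes by at most $2/\sqrt n$. Hence Eqs. (2) and (3) also hold for these networks, with $k=1$ and $m=\mathrm{poly}(nN)$.

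## E Proofs of the Corollaries

**Proof of Corollary 1.** The linear discriminator has gap $s/2$. The restriction $f(\cdot,s)$ is $(1,m)$-certified, so its gap on $(P_g,P_r)$ is at most $\gamma R$. For $(c,t)\sim P_g'$, this gives

$$\mathbb E[f(c,s)-f(c,t)]\ge s/2-\gamma R.$$

Write the difference as an integral of $\partial_{n+1}f$ and apply Fubini's theorem. We obtain

$$\mathbb E\big[(t/s)\,(1-\partial_{n+1}f(c,t))\big]\le\gamma R/s=\sqrt\gamma.$$

Since $\|\nabla f\|\le1$, we have $\|\nabla f-e_{n+1}\|^2\le2(1-\partial_{n+1}f)$. As $t/s$ is uniform on $[0,1]$, it follows that $\|\nabla f-e_{n+1}\|\to0$ in probability. Finally, every $x\in\bar P_g'$ and $y\in\bar P_r'$ satisfy $\|y-x\|\ge R$ and $|y_{n+1}-x_{n+1}|\le s$. So $|\cos\angle(e_{n+1},y-x)|\le\sqrt\gamma$. ∎

**Proof of Corollary 2.** Choose $b$ with $n\le2^b<2n$. Evaluate a uniform polynomial of degree less than $Q$ over $\mathbb F_{2^b}$ at $n$ distinct points, and keep one bit of each value. The output is $Q$-wise uniform, and $|\bar P_g|\le(2n)^Q$. Theorem 2 bounds the gap.

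On the cube, $\|x-y\|\ge\sqrt{2n}\,(1-|\langle x,y\rangle|/n)$. For uniform $y$, the sub-Gaussian maximal inequality gives

$$\mathbb E\max_{x\in\bar P_g}|\langle x,y\rangle|\le\sqrt{2n(Q+1)\log(2n)}.$$

Since $W_1\ge\mathbb E\min_{x\in\bar P_g}\|x-y\|$, the claim follows. ∎

**Proof of Corollary 3.** We use the following theorem of Grigoriev (2001) and Schoenebeck (2008). For all large $n$, there are a 3XOR instance $\mathcal I$ of optimum at most $1/2+\epsilon$, an integer $q=\Omega_\epsilon(n)$, and a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q$, such that

$$\tilde{\mathbb E}1=\tilde{\mathbb E}\mathcal I=1,\qquad|\tilde{\mathbb E}\chi_S|\le1,\qquad\tilde{\mathbb E}p^2\ge0\ \text{ whenever }\deg p\le q.$$

Extend $\tilde{\mathbb E}$ by zero on the higher characters. Put $H=1-\epsilon-\mathcal I$, $\tau=\epsilon/3$ and $T=T_{1-\tau}$. Since $\mathcal I-1/2$ is homogeneous of degree three,

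$$\tilde{\mathbb E}[TH]=\tfrac12-\epsilon-\tfrac12(1-\tau)^3\le-\epsilon/2.$$

Negating variables preserves the optimum, so $H(x\odot y)$ is a submatrix of $M_\epsilon$. Suppose that it has a factorization of size $m$. By Lemma 2, we may take $\|A\|_2\le m$ and $\|B\|_2\le1$. Then

$$TH(z)=\mathbb E_x\mathrm{Tr}\big[A(x)\,(TB)(x\odot z)\big].$$

Assume that Eq. (4) holds with $\eta=\epsilon/(4m)$, and replace $TB$ by the $\Sigma$ of Theorem 3. The right side becomes a sum of squares of polynomials in $z$ of degree at most $q$. The Fourier coefficients of the error are $\mathrm{Tr}[\hat A(S)\,\widehat{(TB-\Sigma)}(S)]$. By Cauchy–Schwarz and Parseval, their absolute values sum to at most $m\eta$. Hence $\tilde{\mathbb E}[TH]\ge-\epsilon/4$, a contradiction.

Therefore Eq. (4) fails, which gives $\log m=\Omega_\epsilon(n^{2/5})$. ∎
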